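\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\title{\LARGE \bf Motion camouflage in three dimensions by an integrating factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}

We give a short proof of the theorem of Reddy, Justh and Krishnaprasad
\cite{rjk06} that high-gain steering brings a pursuer arbitrarily
close to motion camouflage in finite time. The hypotheses are theirs:
speeds, their rates of change and the evader's curvature are bounded,
speeds are bounded away from zero, the pursuer is uniformly faster,
and the two start apart and are not separating exactly along the line
joining them. The proof uses no Lyapunov function. An integrating
factor expresses the relative velocity, up to a positive scalar, as its
initial value plus a weighted sum of vectors pointing almost at the
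evader. One dot product shows that at high gain the sum dominates.

\end{abstract}

\section{Introduction}

A pursuer is motion camouflaged against the point at infinity when the
line joining it to its target keeps a fixed direction. Camouflaged
flight has been reported in hoverflies \cite{srini95} and dragonflies
\cite{srini03}, and echolocating bats keep a nearly fixed direction to
their prey \cite{ghose06}.

Justh and Krishnaprasad \cite{jk06} found a planar feedback law for this
behavior. Reddy, Justh and Krishnaprasad \cite{rjk06} extended it to
three dimensions and variable speeds. Later work treats sensorimotor
delay \cite{rjk07} and a stochastic setting \cite{gjk07}. The main result
of \cite{rjk06} concerns the cosine $\Gamma$ of the angle between relative
position and relative velocity. Under hypotheses (A1)--(A7) below, a
large gain drives $\Gamma$ as close to $-1$ as desired.

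The proofs in \cite{jk06,rjk06} treat $\Gamma$ as a Lyapunov function.
In \cite{rjk06}, $\dot\Gamma$ is computed, its control term is evaluated
through a sequence of vector identities, and its disturbance terms are
bounded by multiples of $\sqrt{1-\Gamma^2}$. The resulting nonlinear
differential inequality is restricted to a region away from
$\Gamma=\pm1$ and integrated, and a chain of constants is tuned to the
time available. We know of no earlier proof that avoids such an
inequality.

Here $\Gamma$ is never differentiated, and none of these steps is needed.
We split the steering acceleration along the relative velocity and the
line of sight. The first part only rescales the relative velocity, so an
integrating factor removes it. The second part is large and always
points at the evader. The complete proof occupies Sections III-A to
III-D and relies on no outside result beyond elementary calculus and the
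existence of solutions of differential equations. The rest of the paper
contains supplements.

The model, the law and the hypotheses are taken from \cite{rjk06}. So is
the observation that a faster pursuer's heading has a positive component
along the relative velocity. Working on an interval so short that the
positions barely move is the familiar boundary-layer idea of singular
perturbation theory \cite{kko86}, although we use no theorem from it.

\section{Pursuit-evasion model}

Let $i=p$ label the pursuer and $i=e$ the evader. Each has a position
${\bf r}_i$, a speed $\nu_i$ and an orthonormal natural frame
$\{{\bf x}_i,{\bf y}_i,{\bf z}_i\}$ \cite{bishop}, which evolve by
\begin{equation}
\label{model}
\begin{aligned}
\dot{\bf r}_i &= \nu_i{\bf x}_i, &
\dot{\bf x}_i &= \nu_i({\bf y}_iu_i+{\bf z}_iv_i),\\
\dot{\bf y}_i &= -\nu_i{\bf x}_iu_i, &
\dot{\bf z}_i &= -\nu_i{\bf x}_iv_i.
\end{aligned}
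\end{equation}
The curvatures $u_i$ and $v_i$ are the steering controls.

For the baseline ${\bf r}={\bf r}_p-{\bf r}_e$, put
\begin{equation}
\label{gamma}
{\bf n}=\frac{\bf r}{|{\bf r}|},\qquad
\Gamma={\bf n}\cdot\frac{\dot{\bf r}}{|\dot{\bf r}|},
\end{equation}
and write ${\bf n}_0={\bf n}(0)$ and $\Gamma_0=\Gamma(0)$. The value
$\Gamma=-1$ means that the baseline shrinks without turning, which is a
camouflaged approach. Our task is thus to show that $\dot{\bf r}$ comes
to point almost along $-{\bf n}$.

\section{Feedback law for motion camouflage}

\subsection{Feedback law and interpretation}

The law of \cite{rjk06}, with gain $\mu>0$, is
\begin{equation}
\label{law}
u_p=\mu\,{\bf a}\cdot{\bf y}_p,\quad
v_p=\mu\,{\bf a}\cdot{\bf z}_p,\quad
{\bf a}={\bf x}_p\times(\dot{\bf r}\times{\bf n}).
\end{equation}
Since ${\bf a}\perp{\bf x}_p$, it says that
\begin{equation}
\label{xdot}
\dot{\bf x}_p=\mu\nu_p{\bf a}
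=\mu\nu_p\big[({\bf x}_p\cdot{\bf n})\,\dot{\bf r}
-({\bf x}_p\cdot\dot{\bf r})\,{\bf n}\big].
\end{equation}
Differentiating $\dot{\bf r}=\nu_p{\bf x}_p-\dot{\bf r}_e$ therefore gives
\begin{equation}
\label{split}
\ddot{\bf r}=\beta\,\dot{\bf r}-\gamma\,{\bf n}+{\bf d},
\end{equation}
where
\begin{equation*}
\beta=\mu\nu_p^2\,{\bf x}_p\cdot{\bf n},\quad
\gamma=\mu\nu_p^2\,{\bf x}_p\cdot\dot{\bf r},\quad
{\bf d}=\dot\nu_p{\bf x}_p-\ddot{\bf r}_e.
\end{equation*}
These three terms are a rescaling of $\dot{\bf r}$, a pull along the line
of sight, and a disturbance.

\subsection{Behavior of $\dot{\bf r}$ under the feedback law}

Along a trajectory, define
\begin{equation*}
\phi(t)=\exp\Big(-\int_0^t\beta\,ds\Big)>0,\qquad
\sigma(t)=\int_0^t\phi\gamma\,ds.
\end{equation*}
By (\ref{split}), the derivative of $\phi\dot{\bf r}$ is
$\phi({\bf d}-\gamma{\bf n})$. Hence
\begin{equation}
\label{key}
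\phi(t)\,\dot{\bf r}(t)=\dot{\bf r}(0)
-\int_0^t\phi\,(\gamma{\bf n}-{\bf d})\,ds.
\end{equation}

\subsection{Hypotheses and bounds}

The hypotheses of \cite{rjk06} are as follows, with finite constants
throughout:
\begin{itemize}
\item[(A1)] $0<\nu_p^{\mathit low}\le\nu_p\le\nu_p^{\mathit high}$;
\item[(A2)] $0<\nu_e^{\mathit low}\le\nu_e\le\nu_e^{\mathit high}$;
\item[(A3)] $\nu_e/\nu_p\le\nu_{\mathit max}<1$;
\item[(A4)] $u_e,v_e$ are piecewise continuous, and
$\sqrt{u_e^2+v_e^2}\le\kappa$;
\item[(A5)] $\dot\nu_p,\dot\nu_e$ are piecewise continuous, with
$|\dot\nu_p|<\alpha_p$ and $|\dot\nu_e|<\alpha_e$;
\item[(A6)] $\Gamma_0<1$;
\item[(A7)] $|{\bf r}(0)|>0$.
\end{itemize}
Put $m=\nu_p^{\mathit low}(1-\nu_{\mathit max})$,
$M=\nu_p^{\mathit high}+\nu_e^{\mathit high}$ and
$D=\alpha_p+\alpha_e+(\nu_e^{\mathit high})^2\kappa$.
Since $\nu_p\ge m$ and ${\bf x}_p\cdot\dot{\bf r}\ge\nu_p-\nu_e\ge m$,
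we have
\begin{equation}
\label{bounds}
m\le|\dot{\bf r}|\le M,\qquad \gamma\ge\mu m^3,\qquad |{\bf d}|\le D.
\end{equation}
The closed loop is smooth in the state for ${\bf r}\ne{\bf 0}$, and the
speeds are bounded, so the solution exists until a collision occurs.

\subsection{Statement of result}

\noindent
{\bf Definition} \cite{jk06,rjk06}: Motion camouflage is
{\it accessible in finite time using high-gain feedback} if, for each
$\epsilon>0$, every sufficiently large gain $\mu$ yields a time $t_1>0$
with $\Gamma(t_1)\le-1+\epsilon$.

\vspace{.3cm}

\noindent
{\bf Proposition 1}: Under (A1)--(A7), motion camouflage is accessible
in finite time for the system (\ref{model}) with the high-gain feedback
(\ref{law}). In fact, with $T=\mu^{-1/2}$, we have $\Gamma(T)\to-1$ as
$\mu\to\infty$.

\vspace{.3cm}

\noindent
{\bf Proof}: All limits are taken as $\mu\to\infty$. On $[0,T]$ we have
$|{\bf r}-{\bf r}(0)|\le MT\to0$. So for large $\mu$ there is no collision
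on this interval, and ${\bf n}\to{\bf n}_0$ uniformly on it. Also
$|{\bf d}|/\gamma\le D/(\mu m^3)\to0$. Thus
\begin{equation*}
\delta=\sup_{[0,T]}\big|{\bf n}-{\bf d}/\gamma-{\bf n}_0\big|\to0,
\end{equation*}
and, because the weight $\phi\gamma$ is positive, (\ref{key}) gives
\begin{equation}
\label{ray}
\big|\phi\,\dot{\bf r}-\dot{\bf r}(0)+\sigma\,{\bf n}_0\big|
\le\delta\sigma\quad\mbox{on }[0,T].
\end{equation}

Take the dot product with
${\bf h}=\dot{\bf r}(0)/|\dot{\bf r}(0)|-{\bf n}_0$, which has length at
most $2$. By (A6), $2\delta\le1-\Gamma_0$ for large $\mu$, and then
\begin{align*}
2M\phi\ \ge\ {\bf h}\cdot\phi\,\dot{\bf r}
&\ge(1-\Gamma_0)|\dot{\bf r}(0)|+(1-\Gamma_0-2\delta)\sigma\\
&\ge(1-\Gamma_0)\,m.
\end{align*}
So $\phi$ is bounded below on $[0,T]$ by a positive constant independent
of $\mu$. Since $\gamma\ge\mu m^3$ and $\mu T\to\infty$, it follows that
$\sigma(T)\to\infty$. Dividing (\ref{ray}) by $\sigma(T)$, we obtain
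\begin{equation}
\label{limit}
\frac{\phi(T)}{\sigma(T)}\,\dot{\bf r}(T)\to-{\bf n}_0.
\end{equation}
The scalar factor is positive and ${\bf n}(T)\to{\bf n}_0$, so
$\Gamma(T)\to-1$. $\Box$

\vspace{.3cm}

\noindent
{\bf Remark}: The proof gives
$\delta\le2MT/|{\bf r}(0)|+D/(\mu m^3)$ and
$\sigma(T)\ge(1-\Gamma_0)m^4\sqrt{\mu}/(2M)$. Hence the required gain
depends only on $\epsilon$, $m$, $M$, $D$, $|{\bf r}(0)|$ and $\Gamma_0$.
As in \cite{rjk06}, one gain serves for all evaders obeying the same
bounds. $\Box$

\vspace{.3cm}

\noindent
{\bf Remark}: Hypotheses (A4) and (A5) can be replaced by the assumption
that $\nu_p$ and $\dot{\bf r}_e$ are continuous functions of time that do
not depend on $\mu$. To see this, put
${\bf v}=\nu_p(0){\bf x}_p-\dot{\bf r}_e(0)$. Then
${\bf v}(0)=\dot{\bf r}(0)$, $m\le|{\bf v}|\le M$, and
$|\dot{\bf r}-{\bf v}|\to0$ uniformly on $[0,T]$. Replace $\nu_p^2$ by
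$\nu_p(0)\nu_p$ in $\beta$ and $\gamma$, and put
${\bf d}=\beta(\dot{\bf r}-{\bf v})$. By (\ref{xdot}),
\begin{equation*}
\dot{\bf v}=\beta{\bf v}-\gamma{\bf n}+{\bf d},\quad
\gamma\ge\mu m^3,\quad
\frac{|{\bf d}|}{\gamma}\le\frac{|\dot{\bf r}-{\bf v}|}{m}.
\end{equation*}
The proof above, applied to ${\bf v}$, shows that the direction of
${\bf v}(T)$ tends to $-{\bf n}_0$. So does that of $\dot{\bf r}(T)$.
$\Box$

\subsection{Rate and persistence}

The estimates in \cite{rjk06} also show that a gain of order
$\epsilon^{-1/2}$ suffices, and they apply while the range stays above a
chosen value $r_o$. This is not part of the stated theorem, but the
integrating factor recovers it too.

\vspace{.3cm}

\noindent
{\bf Proposition 2}: Consider (\ref{model}) and (\ref{law}) under
(A1)--(A7). Fix $0<r_o<|{\bf r}(0)|$ and put $C=(D+2M^2/r_o)/m^3$. For all
sufficiently large $\mu$,
\begin{equation*}
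\Gamma(t)\le-1+(2C/\mu)^2
\end{equation*}
at every $t\ge2\mu^{-1/2}$ such that $|{\bf r}|\ge r_o$ on $[0,t]$.

\vspace{.3cm}

\noindent
{\bf Proof}: Let ${\bf q}=\phi\dot{\bf r}+\sigma{\bf n}$ and
$\eta=|{\bf q}|/\sigma$. By (\ref{limit}), we may take $\mu>4C$ so large
that $\eta(T)\le1/4$. By (\ref{key}),
$\dot{\bf q}=\phi{\bf d}+\sigma\dot{\bf n}$.

Suppose that $\eta\le1/2$ and $|{\bf r}|\ge r_o$ on $[T,t]$. On this
interval $\sigma\le2M\phi$, $|\dot{\bf n}|\le M/r_o$ and
$\dot\sigma\ge\mu m^3\phi$. With $c=m^3/(2M)$, these give
\begin{equation*}
|\dot{\bf q}|\le(C/\mu)\,\dot\sigma,\qquad\dot\sigma\ge c\mu\sigma.
\end{equation*}
Integrating both from $T$ yields
\begin{equation*}
\eta(t)\le\tfrac14e^{-c\mu(t-T)}+C/\mu<\tfrac12.
\end{equation*}
By continuity, this estimate holds for as long as $|{\bf r}|\ge r_o$. For
$t\ge2T$ and large $\mu$ it gives $\eta(t)\le2C/\mu$.

Finally, a positive multiple of $\dot{\bf r}$ lies at distance $\eta<1$
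from the unit vector $-{\bf n}$. The angle between them is therefore
acute, with sine at most $\eta$. Hence
$1+\Gamma\le1-\Gamma^2\le\eta^2$. $\Box$

\section{An example}

In the Definition, as in the proof in \cite{rjk06}, the gain is chosen
after $\epsilon$. The following example shows that this order is forced.

Take constant speeds $\nu_p>\nu_e>0$ and a straight-line evader, so that
${\bf d}={\bf 0}$. Let ${\bf r}(0)$ and $\dot{\bf r}(0)$ be linearly
independent and perpendicular to $\dot{\bf r}_e$. Then (A1)--(A7) hold.
By (\ref{split}), $f={\bf r}\cdot\dot{\bf r}_e$ solves
$\ddot f=\beta\dot f-(\gamma/|{\bf r}|)f$ with zero initial data, so
$f\equiv0$. Consequently
$\beta=\mu\nu_p\,\dot{\bf r}\cdot{\bf n}
=\mu\nu_p\frac{d}{dt}|{\bf r}|$.
Equation (\ref{split}) also gives
$\frac{d}{dt}({\bf r}\times\dot{\bf r})=\beta\,{\bf r}\times\dot{\bf r}$,
whence
\begin{equation*}
|{\bf r}|\,|\dot{\bf r}|\sqrt{1-\Gamma^2}
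=|{\bf r}\times\dot{\bf r}|=Ke^{\mu\nu_p|{\bf r}|}
\end{equation*}
for a constant $K=K(\mu)>0$. (A first integral of this form is known from
mutual motion camouflage \cite{mk10}.) The right side is at least $K$,
which rules out collision. It is also at least $K\mu\nu_p|{\bf r}|$, so
$\sqrt{1-\Gamma^2}\ge K\mu\nu_p/M$ for all time. For each fixed gain,
$\Gamma$ thus stays bounded away from $-1$.

\section{Connection to missile guidance}

Pure proportional navigation \cite{oh_ha99} with navigation constant $N$
commands the lateral acceleration
\begin{equation*}
N\,\frac{{\bf r}\times\dot{\bf r}}{|{\bf r}|^2}\times\dot{\bf r}_p
=\frac{N\nu_p}{|{\bf r}|}\,{\bf a}.
\end{equation*}
As noted in \cite{rjk06}, this is (\ref{law}) with a range-dependent gain,
namely $N/(\nu_p|{\bf r}|)$. The proof of Proposition 1 uses the size of
the gain only through the bound $\gamma\ge\mu m^3$ on $[0,T]$. That bound
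holds here with $\mu=N/(2\nu_p^{\mathit high}|{\bf r}(0)|)$ once $N$ is
large, since then $|{\bf r}|\le2|{\bf r}(0)|$ on $[0,T]$. Under
(A1)--(A7), the same proof therefore gives $\Gamma(T)\to-1$ as
$N\to\infty$.

\section{Directions for further work}

Formula (\ref{key}) describes the relative velocity through an average of
past lines of sight. It may therefore be useful when the measurements
are delayed or noisy, as in \cite{rjk07,gjk07}. With a delay, the term
$\beta\dot{\bf r}$ is no longer parallel to the current relative
velocity, and an additional estimate would be needed.

\end{document}
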